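\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Interlacing and inertia for the spherical $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the spherical SK model, eigenvalue interlacing controls the free energy on
subspaces that depend on the disorder. We solve the corresponding problem for
the pure spherical $p$-spin model with even $p\ge4$ and no external field: for
every $k$ we find the asymptotics of the smallest free energy, and of the
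smallest ground state energy, among all $k$-dimensional subspaces. In particular,
the largest subspace on which a Gaussian form of even degree $p\ge4$ in $N$
variables is negative definite has dimension $(1+o(1))((p-1)!!\,N)^{2/p}$. For a
quartic this is $(1+o(1))\sqrt{3N}$.
\end{abstract}

\maketitle

\section{Introduction}

The Thouless-Anderson-Palmer (TAP) approach to spherical spin glasses restricts
the Hamiltonian to slices of the sphere that are chosen after the disorder has
been revealed. For the spherical Sherrington-Kirkpatrick (SK) model, Belius and
Kistler \cite{BK} control all such restrictions at once. Both halves of their
proof of the TAP-Plefka variational principle combine the interlacing inequality
with the known locations of the eigenvalues $\theta_1^N\le\ldots\le\theta_N^N$
of the interaction matrix.

Interlacing itself does not require a matrix. For a Hamiltonian $H_N$ on the
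unit sphere of $\R^N$ put
\begin{equation}\label{eq:theta}
\theta_k^N=\min_{\dim V=k}\ \max_{\sigma\in V,|\sigma|=1}\frac1NH_N(\sigma),
\qquad k=1,\ldots,N,
\end{equation}
where $V$ ranges over linear subspaces. By the Courant-Fischer theorem these are
the numbers of \cite{BK} when $H_N$ is the SK Hamiltonian. For any $H_N$, the
$k$-th value of the restriction to a subspace of codimension $j$ lies between
$\theta_k^N$ and $\theta_{k+j}^N$. In this paper we ask where these numbers are
located for the $p$-spin model, and more generally how far the choice of a
subspace can lower its free energy.

Throughout, $p\ge4$ is an even integer and
\[
H_N(\sigma)=\sqrt N\sum_{i_1,\ldots,i_p=1}^NJ_{i_1\ldots i_p}
\sigma_{i_1}\cdots\sigma_{i_p},
\]
where the entries of $J$ are independent standard Gaussians. If $\dim V=k$, let
$E^V$ be the uniform measure on the unit sphere of $V$ and set
\[
F_V(\beta)=\frac1{\beta k}\log E^V\Big[e^{\beta\sqrt{k/N}\,H_N(\sigma)}\Big],
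\qquad
F_V(\infty)=\frac1{\sqrt{kN}}\max_{\sigma\in V,|\sigma|=1}H_N(\sigma).
\]
With this scaling a deterministic $V$ carries a copy of the model in dimension
$k$. For such $V$, as $k\to\infty$, $F_V(\beta)$ converges to a constant
$F(\beta)$ given by the Parisi formula \cite{Tal06,CS}. We write $E_*=F(\infty)$
for the ground state energy. Finally let
\[
v_k=\frac{(p-1)!!}{k(k+2)\cdots(k+p-2)}
\]
be the $p$-th moment of one coordinate of a uniform unit vector in $\R^k$.

\begin{thm}\label{thm:main}
For every even $p\ge4$ and every $\beta\in(0,\infty]$, almost surely and
uniformly in $1\le k\le N$,
\begin{equation}\label{eq:main}
\min_{\dim V=k}F_V(\beta)=F(\beta)-E_*\sqrt{Nv_k}+o\big(1+\sqrt{Nv_k}\big)
\end{equation}
as $N\to\infty$. In particular
\begin{equation}\label{eq:spectrum}
\theta_k^N=E_*\Big(\sqrt{k/N}-\sqrt{kv_k}\Big)
+o\Big(\sqrt{k/N}+\sqrt{kv_k}\Big).
\end{equation}
\end{thm}

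The number of negative $\theta_k^N$ is the largest dimension of a subspace on
which $H_N$ is negative definite. For a quadratic form this is Sylvester's
negative index of inertia. The same constant $E_*$ multiplies both terms of
\eqref{eq:spectrum}, so the sign changes where $Nv_k=1+o(1)$. Since
$v_k\sim(p-1)!!\,k^{-p/2}$ we obtain the following.

\begin{cor}\label{cor:inertia}
For every even $p\ge4$, almost surely,
\[
\max\big\{\dim V:\ H_N<0\text{ on }V\setminus\{0\}\big\}
=(1+o(1))\big((p-1)!!\,N\big)^{2/p}.
\]
\end{cor}

The second term of \eqref{eq:main} comes from a variational problem on the
Grassmannian, that of minimizing the mean energy:
\[
M_{N,k}=\frac1{\sqrt{kN}}\min_{\dim V=k}E^V[H_N(\sigma)].
\]
Its solution is part of our result.

\begin{prop}\label{prop:mean}
Uniformly in $1\le k\le N$ one has
$\EE M_{N,k}\ge-(E_*+o(1))\sqrt{Nv_k}$. Uniformly in $1\le k\le N^{3/4}$ one has
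$\EE M_{N,k}=-(E_*+o(1))\sqrt{Nv_k}$.
\end{prop}

\subsection{Discussion}

\subsubsection{The min-max values}
By \eqref{eq:spectrum}, $\theta^N_{\lceil\alpha N\rceil}\to E_*\sqrt\alpha$ for
$\alpha\in(0,1]$. The semi-circle law is thus replaced by the density $2x/E_*^2$
on $[0,E_*]$. Below this bulk there is an infinite sequence of isolated values,
since $\theta_k^N\to-E_*\sqrt{kv_k}$ for fixed $k$. For $p=4$ these limits are
$-E_*\sqrt{3/(k+2)}$.

At any temperature, \eqref{eq:main} shows that a well chosen subspace has a
macroscopically smaller free energy than a deterministic one when
$k=O(N^{2/p})$, and that no subspace does when $k\gg N^{2/p}$.

\subsubsection{Comparison with the $2$-spin model}
For $p=2$ one has $kv_k=1$ and $E_*=\sqrt2$, so \eqref{eq:spectrum} correctly
gives the lower edge of the semi-circle when $k=o(N)$. It fails for $k$ of order
$N$. A matrix has about as many entries as the Grassmannian has dimensions, and
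a subspace of proportional dimension can change the shape of the spectrum. For
$p\ge4$ the best a subspace can do is to shift the Hamiltonian by a constant.

When $k=N-o(N)$, as in \cite{BK}, the reverse inequality
$\max_VF_V(\beta)\le F(\beta)+o(1)$ is elementary. Indeed, a uniform point of the
sphere is with high probability within $o(1)$ of its normalized projection on
$V$, which is uniform on the sphere of $V$, and $H_N/N$ has a bounded Lipschitz
constant. For smaller $k$ we study only the minimum over $V$. We do not treat
odd $p$, mixtures or external fields.

\subsubsection{Previous work in the mathematical literature}
The variational principle of \cite{BK} has been extended to several coupled
replicas \cite{BFK} and to general interaction matrices \cite{BBF}. Both works
concern quadratic Hamiltonians. For the $p$-spin model the extreme values
$\theta_1^N$ and $\theta_N^N$ are the ground states, whose limits $\mp E_*$ are
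known from \cite{ABC,CS,Sub23}. We are not aware of earlier work on the
intermediate values or on the index of inertia.

The closest result is that of Huang and Sellke \cite{HS}, who show that without
external field the lower deviations of the ground state have speed at least
$N^2$; see \cite{CGKLM} for recent work on upper deviations. A union bound at
this speed reaches subspaces of small codimension, but not those of dimension
$o(N)$. For fixed $k$, the problem in Proposition \ref{prop:mean} is a vector
spin model, close to those of \cite{Pan,Ko}. Here $k$ must be allowed to grow
like a power of $N$. Bates and Sohn \cite{BS} compare balanced multi-species
models with a single-species model, a reduction similar in spirit to that
proposition.

\subsection{A word on the proof}
We split the restriction of $H_N$ to $V$ into its mean and a centered part.

The lower bound, in Section \ref{sec:LB}, says that the centered part has free
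energy at least $F(\beta)-o(1)$ on all large subspaces simultaneously. It rests
on a lower tail estimate that is strong enough for a union bound over the
Grassmannian. Disorder chaos \cite{CHHS} supplies an almost optimal trial measure
for the Gibbs variational principle which is very spread out. We show that such
a measure barely feels the change of disorder needed to enter the lower tail. The
tools are Lata\l a's partition norms \cite{Lat} and the Gaussian observations of
stochastic localization \cite{Eld,EM}.

For the upper bound, in Section \ref{sec:UB}, we select $V$ by its mean energy
alone. Conditionally on this choice the disorder has a log-concave density with
respect to the Gaussian measure. An inequality of Harg\'e \cite{Har} then shows
that the selection does not increase the expected free energy of the rest.

Proposition \ref{prop:mean} is proved in Section \ref{sec:mean}. One direction is
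a comparison with the $p$-spin model in dimension $kN$. For the other we plant a
subspace at the critical temperature, show by the method of \cite{EK} that this
costs negligible relative entropy, and improve the planted subspace by an
iteration with orthogonal increments in the style of \cite{Bol,Sub21}. For $k=1$
the relation between the critical temperature and $E_*$ that we exploit appears
in \cite{JLM,Sub23}.

\section{Notation and basic facts}

Constants $c,C>0$ may change from line to line and never depend on the
dimensions $N,k,n$. We write $\|\cdot\|$ for the Euclidean norm of a tensor and
$\KL$ for relative entropy. Let $\gamma_n$ be the standard Gaussian measure on
$\mathbb T_n=(\R^n)^{\otimes p}$, and let $G_n$ have law $\gamma_n$. Let $E^n$ be
the uniform measure on the unit sphere of $\R^n$. For $A\in\mathbb T_n$ put
$A(\sigma)=\langle A,\sigma^{\otimes p}\rangle$, $\overline A=E^n[A(\sigma)]$ and
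\[
\Phi_\beta(A)=\frac1{\beta n}\log E^n\big[e^{\beta\sqrt nA(\sigma)}\big],\qquad
\Phi_\infty(A)=\frac1{\sqrt n}\max_{|\sigma|=1}A(\sigma).
\]
The function $\Phi_\beta$ is convex, rotation invariant and
$n^{-1/2}$-Lipschitz. It is nondecreasing in $\beta$ and at least
$\overline A/\sqrt n$. For finite $\beta$ the Gibbs variational principle reads
\begin{equation}\label{eq:gibbs}
\Phi_\beta(A)=\sup_\mu\Big\{\frac1{\sqrt n}\,\mu[A(\sigma)]
-\frac1{\beta n}\KL(\mu\|E^n)\Big\},
\end{equation}
and the supremum is attained at the Gibbs measure of $A$.

Let $\mathcal U_{N,k}$ be the set of $N\times k$ matrices with orthonormal
columns, and $dU$ its uniform probability measure. For $U\in\mathcal U_{N,k}$ let
$J^U=(U^T)^{\otimes p}J$, so that $J^U(\omega)=J(U\omega)$. For fixed $U$ this
tensor has law $\gamma_k$. If $V$ is the range of $U$ then
\[
F_V(\beta)=\Phi_\beta(J^U),\qquad
\frac{E^V[H_N]}{\sqrt{kN}}=\frac{\overline{J^U}}{\sqrt k}.
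\]

It is known that $\EE\Phi_\beta(G_n)\to F(\beta)$ for $\beta\in(0,\infty]$, that
$F(\beta)\to E_*$ as $\beta\to\infty$, and that
\begin{equation}\label{eq:Estar}
E_*=\frac{q+p(1-q)}{\sqrt{p(1-q)}},\qquad
\frac{q^2}{p(1-q)}+q+\log(1-q)=0,
\end{equation}
where $q$ is the unique root in $(0,1)$ of the second equation
\cite{Tal06,CS,Sub23}.

We also use disorder chaos for even spherical models \cite{CHHS}. Fix
$\beta<\infty$ and $\tau\in(0,1)$, and let $G,G^1,G^2$ be independent with law
$\gamma_n$. Given these, sample $\sigma^1,\sigma^2$ independently, $\sigma^i$
from the Gibbs measure of $\sqrt\tau G+\sqrt{1-\tau}G^i$. Then for each $\eta>0$
there is a constant $C_\eta$ with
\begin{equation}\label{eq:chaos}
\mathbb P\big(|\sigma^1\cdot\sigma^2|>\eta\big)\le C_\eta e^{-n/C_\eta}.
\end{equation}

Besides Gaussian concentration we need two Gaussian inequalities. By Talagrand's
transportation inequality \cite{Tal96}, a tensor $X$ with law $\nu$ can be coupled
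to $G_n$ so that
\begin{equation}\label{eq:T2}
\EE\|X-G_n\|^2\le2\KL(\nu\|\gamma_n).
\end{equation}
By Harg\'e's inequality \cite{Har}, if $d\nu/d\gamma_n$ is log-concave and $g$ is
convex, then
\begin{equation}\label{eq:harge}
\EE g(X-\EE X)\le\EE g(G_n).
\end{equation}

Lastly we introduce partition norms, in a normalization suited to the unit
sphere. A \emph{block} on a nonempty set $B\subset\{1,\ldots,p\}$ is a tensor
$K\in(\R^n)^{\otimes B}$ with $\|K\|\le n^{-(|B|-1)/2}$. Its \emph{size} is $|B|$.
For a partition $\pi$ of $\{1,\ldots,p\}$ let
\[
[A]_\pi=\sup\Big\{\Big\langle A,\bigotimes_{B\in\pi}K_B\Big\rangle:\
K_B\text{ is a block on }B\Big\}.
\]
By the usual net argument, the supremum of $\langle G_n,\bigotimes_BK_B\rangle$
over tensors $K_B$ of norm one has mean at most $C\max_Bn^{|B|/2}$. Therefore
\begin{equation}\label{eq:norms}
\frac{\EE[G_n]_\pi}{\sqrt n}\le
\begin{cases}
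C&\text{for all }\pi,\\
Cn^{-1/2}&\text{if at least two parts of }\pi\text{ are not singletons.}
\end{cases}
\end{equation}
For the partition into singletons, \eqref{eq:norms} and concentration imply that
almost surely, for all large $N$,
\begin{equation}\label{eq:lip}
|J(\sigma)-J(\sigma')|\le C\sqrt N\,|\sigma-\sigma'|
\quad\text{whenever }|\sigma|,|\sigma'|\le1.
\end{equation}

\section{Lower bound}\label{sec:LB}

The goal of this section is the following uniform estimate.

\begin{prop}\label{prop:LB}
Let $\beta\in(0,\infty]$ and $\eps>0$. Almost surely, for all large $N$, every
subspace $V$ of dimension $k\ge N^{3/(2p)}$ satisfies
\[
F_V(\beta)\ge F(\beta)+\frac{E^V[H_N]}{\sqrt{kN}}-\eps.
\]
\end{prop}

We begin with a deterministic statement. It says that when a tensor is integrated
against a measure whose samples are orthogonal up to exponentially small
probability, only the partitions without singletons matter.

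\begin{lem}\label{lem:spread}
Let $n\to\infty$ along a subsequence. Let $\mu_n$ be probability measures on the
unit sphere of $\R^n$ such that
\begin{equation}\label{eq:spread}
\limsup_n\frac1n\log\mu_n^{\otimes2}\big(|\sigma\cdot\sigma'|>\eta\big)<0
\quad\text{for all }\eta>0.
\end{equation}
Let $A_n\in\mathbb T_n$ be such that $[A_n]_\pi$ is bounded for every $\pi$, and
tends to zero for every $\pi$ without singletons. Then
$\mu_n[A_n(\sigma)]\to0$.
\end{lem}

\begin{proof}
Let $\sigma$ have law $\mu_n$, let $W$ be an independent Brownian motion in
$\R^n$, and set $y_s=s\sigma+n^{-1/2}W_s$. Let $\mathcal F_s$ be the filtration of
$y$, and let $\mathcal G_s$ be generated by $\mathcal F_s$ and $\sigma$. Put
$m_s=\EE[\sigma|\mathcal F_s]$ and
$\rho(s)=\limsup_n(\EE|m_s|^2)^{1/2}$.

We first check that $\rho(0+)=0$. If $\sigma'$ is a conditionally independent
copy of $\sigma$ given $\mathcal F_s$, then $\EE|m_s|^2=\EE[\sigma\cdot\sigma']$.
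The mutual information of $\sigma$ and $\sigma'$ is at most that of $\sigma$ and
$y_s$, which is at most $ns/2$. The inequality
$P(\mathcal E)\log(1/Q(\mathcal E))\le\KL(P\|Q)+\log2$ and \eqref{eq:spread} now
give $\rho(s)^2\le\eta+C(\eta)s$ for every $\eta>0$, as required.

Next consider the expressions
\[
\Gamma(S,K,L)=\EE\big\langle A_n,\sigma^{\otimes S}\otimes K\otimes L\big\rangle.
\]
Here $S\subset\{1,\ldots,p\}$, and $K$ is a $\mathcal G_s$-measurable random block
on a set $B$ disjoint from $S$. The remaining positions, if there are any, are
filled by a tensor product $L$ of $\mathcal F_s$-measurable blocks of size at
least two. Let $a_j(s)$ be the $\limsup_n$ of the supremum of $|\Gamma|$ over all
such choices with $|S|=j$ and $|B|\ge2$. Define $b_j(s)$ in the same way, but
with the factor $K$ absent. An empty supremum is zero. Both functions are
nondecreasing in $s$, and $a_0=b_0=0$ by the assumption on $A_n$. We show by
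induction on $j$ that
\begin{equation}\label{eq:induction}
a_j(0+)=b_j(0+)=0.
\end{equation}
This proves the lemma, because $b_p(s)=\limsup_n|\mu_n[A_n(\sigma)]|$.

Fix $\delta>0$ and an integer $\ell\ge1$, and put $t=\delta/\ell$. Take $S,K,L$ as
above, now allowing also $|B|=1$. The martingale $K_r=\EE[K|\mathcal F_r]$
consists of blocks. So for some $r\in\{s,s+t,\ldots,s+\delta-t\}$ the increment
$\Delta=K_{r+t}-K_r$ satisfies
\begin{equation}\label{eq:increment}
\EE\|\Delta\|^2\le\ell^{-1}n^{-(|B|-1)}.
\end{equation}
If $S$ is empty then $\Gamma(S,K,L)=\Gamma(S,K_r,L)$. Otherwise divide $[r,r+t]$
into intervals of length $t'=t/|S|$, indexed by $i\in S$. The increment of $y$
over the $i$-th interval, divided by $t'$, is
\[
w_i=\sigma+(nt')^{-1/2}z_i,
\]
where the $z_i$ are independent standard Gaussian vectors, independent of
$\mathcal G_r$. Conditioning first on $\mathcal G_r$ and then on
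$\mathcal F_{r+t}$ gives
\begin{align*}
\Gamma(S,K,L)-\Gamma(S,K_r,L)
&=\EE\Big\langle A_n,\bigotimes_{i\in S}w_i\otimes(K-K_r)\otimes L\Big\rangle\\
&=\EE\Big\langle A_n,\bigotimes_{i\in S}w_i\otimes\Delta\otimes L\Big\rangle.
\end{align*}
Expand the product according to the set $I\subset S$ of positions occupied by the
$z_i$. By \eqref{eq:increment} the term $I=\emptyset$ is at most $C\ell^{-1/2}$
in absolute value. For $I\ne\emptyset$, conditioning on $\mathcal G_s$ shows that
the term equals $2(t')^{-|I|/2}\Gamma(S\setminus I,K^I,L)$, where
\[
K^I=\frac12n^{-|I|/2}\,
\EE\Big[\bigotimes_{i\in I}z_i\otimes\Delta\,\Big|\,\mathcal G_s\Big].
\]
Given $\mathcal G_s$, the entries of $\bigotimes_{i\in I}z_i$ are orthonormal.
Bessel's inequality, applied to each entry of $\Delta$, yields
\[
\|K^I\|^2\le\tfrac14n^{-|I|}\,\EE\big[\|\Delta\|^2\big|\mathcal G_s\big]
\le n^{-(|I|+|B|-1)}.
\]
Thus $K^I$ is a $\mathcal G_s$-measurable block on $I\cup B$, of size at least
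two. We have shown that, uniformly in $K$ and $L$,
\begin{equation}\label{eq:step}
|\Gamma(S,K,L)|\le|\Gamma(S,K_r,L)|+C\ell^{-1/2}
+C(\delta,\ell)\sum_{i<|S|}a_i(s)+o(1).
\end{equation}

Let $j\ge1$ and assume \eqref{eq:induction} for all smaller indices. To bound
$b_j$, let one of the $j$ factors $\sigma$ play the role of $K$, so that
$K_r=m_r$. To bound $a_j$, note that $K_r$ is an
$\mathcal F_{s+\delta}$-measurable block of size at least two, which can be
absorbed into $L$. In the two cases \eqref{eq:step} gives
\begin{align*}
b_j(s)&\le C\rho(s+\delta)+C\ell^{-1/2}+C(\delta,\ell)\sum_{i<j}a_i(s),\\
a_j(s)&\le b_j(s+\delta)+C\ell^{-1/2}+C(\delta,\ell)\sum_{i<j}a_i(s).
\end{align*}
Let $s\to0$, then $\ell\to\infty$, then $\delta\to0$. The first line gives
$b_j(0+)=0$, and then the second gives $a_j(0+)=0$.
\end{proof}

The lemma yields a lower tail estimate. It is essential to subtract the mean
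here, since shifting $\overline{G_n}/\sqrt n$ by a constant has probability
$\exp(-O(n^{1+p/2}))$.

\begin{lem}\label{lem:tail}
For $\beta\in(0,\infty)$ and $\eps>0$ let
\[
\mathcal K_n=\big\{A\in\mathbb T_n:\ \Phi_\beta(A)-\overline A/\sqrt n
\le F(\beta)-\eps\big\}.
\]
Then $\gamma_n(\mathcal K_n)\le e^{-cn^p}$ for some $c>0$ and all large $n$.
\end{lem}

\begin{proof}
Suppose instead that $\log\gamma_n(\mathcal K_n)=-o(n^p)$ along a subsequence.
Let $X$ have the law $\gamma_n$ conditioned on $\mathcal K_n$. This set is convex
and rotation invariant, so $\EE X$ lies in the space $\mathcal L$ of rotation
invariant tensors. Elements of $\mathcal L$ define constant functions on the
sphere, so $\mathcal K_n+\mathcal L=\mathcal K_n$. Hence the projection of $X$ on
$\mathcal L$ is a standard Gaussian. It follows that $\EE X=0$ and that
$\overline X$ is a centered Gaussian of variance $v_n\le1$. In particular
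\begin{equation}\label{eq:low}
\Phi_\beta(X)\le F(\beta)-3\eps/4
\end{equation}
with probability tending to one.

By \eqref{eq:T2} we can couple $X$ with $G=G_n$ so that $\EE\|X-G\|^2=o(n^p)$.
Put $A_n=(X-G)/\sqrt n$. By \eqref{eq:harge}, the bounds \eqref{eq:norms} hold for
$X$ as well as for $G$. So $\EE[A_n]_\pi$ is bounded for all $\pi$, and tends to
zero if two parts of $\pi$ are not singletons. For the partition with a single
part, $\EE[A_n]_\pi=n^{-p/2}\EE\|X-G\|\to0$.

We now build a trial measure from $G$. Choose $\tau\in(0,1)$ such that
$E_*\sqrt{2-2\sqrt\tau}<\eps/2$. Let
$G^\tau=\sqrt\tau G+\sqrt{1-\tau}G'$, with $G'$ an independent copy of $G$, and
let $\EE'$ denote expectation over $G'$. Define $\mu_n$ as the $\EE'$-average of
the Gibbs measure of $G^\tau$. By \eqref{eq:gibbs} and the convexity of relative
entropy,
\[
\frac1{\sqrt n}\,\mu_n[G(\sigma)]-\frac1{\beta n}\KL(\mu_n\|E^n)
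\ge\EE'\big[\Phi_\beta(G^\tau)-\Phi_\infty(G^\tau-G)\big].
\]
The right-hand side is $2n^{-1/2}$-Lipschitz in $G$, and its mean tends to
$F(\beta)-E_*\sqrt{2-2\sqrt\tau}$. Using $\mu_n$ in \eqref{eq:gibbs} for $X$, we
find that with probability tending to one
\begin{equation}\label{eq:high}
\Phi_\beta(X)\ge F(\beta)-\eps/2+\mu_n[A_n(\sigma)].
\end{equation}
Furthermore, \eqref{eq:chaos} says precisely that
$\EE\mu_n^{\otimes2}(|\sigma\cdot\sigma'|>\eta)\le C_\eta e^{-n/C_\eta}$.

By Markov's inequality and a diagonal argument over $\eta=1,\frac12,\frac13,\ldots$,
we can therefore fix a realization of $(G,X)$ for each large $n$ in the
subsequence so that \eqref{eq:low}, \eqref{eq:high} and the assumptions of Lemma
\ref{lem:spread} all hold. That lemma gives $\mu_n[A_n(\sigma)]\to0$, so
\eqref{eq:low} and \eqref{eq:high} contradict each other.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LB}]
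Since $F_V(\infty)\ge F_V(\beta)$ and $F(\beta)\to E_*$, it is enough to treat
finite $\beta$. The set $\mathcal U_{N,k}$ has a $1/N$-net in operator norm with
at most $(3N)^{kN}$ elements. For $k\ge N^{3/(2p)}$ we have $k^{p-1}\ge N^{9/8}$.
By Lemma \ref{lem:tail}, the probability that $J^U\in\mathcal K_k$ for some such
$k$ and some $U$ in the net is at most
\[
\sum_{k\ge N^{3/(2p)}}(3N)^{kN}e^{-ck^p}\le e^{-N}
\]
for large $N$. By \eqref{eq:lip}, moving $U$ to a nearest point of the net changes
$\Phi_\beta(J^U)$ and $\overline{J^U}/\sqrt k$ by at most $CN^{-1/2}$. The
Borel-Cantelli lemma gives the claim with $2\eps$ in place of $\eps$.
\end{proof}

\section{Upper bound}\label{sec:UB}

The matching upper bound holds at every finite $N$.

\begin{prop}\label{prop:UB}
For all $1\le k\le N$ and $\beta\in(0,\infty]$,
\[
\EE\min_{\dim V=k}F_V(\beta)\le\EE\Phi_\beta(G_k)+\EE M_{N,k}.
\]
\end{prop}

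A subspace of small mean energy could in principle contain points of very large
energy. We exclude this, on average, for a subspace sampled from a Gibbs measure
for the mean energy.

\begin{proof}
Fix $t>0$. Given $J$, sample $U\in\mathcal U_{N,k}$ with density
\[
\frac{\exp(-t\,\overline{J^U})}{Z(J)},\qquad
Z(J)=\int\exp(-t\,\overline{J^{U'}})\,dU'.
\]
Up to a constant, the same expression is the density of the conditional law of
$J$ given $U$ with respect to $\gamma_N$. It is log-concave in $J$, because
$\overline{J^U}$ is linear and $\log Z$ is convex. It is also invariant under all
orthogonal maps of $\R^N$ that preserve the range of $U$. Consequently the tensor
$\hat J=\EE[J|U]$ defines a constant function on the unit sphere of this range,
and the constant must be $\EE[\overline{J^U}|U]$. Hence
\[
\Phi_\beta(J^U)=\Phi_\beta\big((J-\hat J)^U\big)
+\frac1{\sqrt k}\,\EE\big[\overline{J^U}\big|U\big].
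\]
Apply \eqref{eq:harge}, conditionally on $U$, to the convex function
$A\mapsto\Phi_\beta(A^U)$. This gives
\[
\EE\min_{\dim V=k}F_V(\beta)\le\EE\Phi_\beta(J^U)
\le\EE\Phi_\beta(G_k)+\frac1{\sqrt k}\,\EE\overline{J^U}.
\]
As $t\to\infty$ the last term tends to $\EE M_{N,k}$ by dominated convergence.
\end{proof}

Given Proposition \ref{prop:mean}, the two bounds combine as follows.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both $\min_VF_V(\beta)$ and $M_{N,k}$ are $k^{-1/2}$-Lipschitz functions of $J$.
Since $ck^{-p/2}\le v_k\le Ck^{-p/2}$, we have $k(1+Nv_k)\ge cN^{2/p}$ for all
$k$. By concentration and the Borel-Cantelli lemma, both quantities are almost
surely within $o(1+\sqrt{Nv_k})$ of their means, uniformly in $k$.

If $k>N^{3/4}$ then $Nv_k\le CN^{-1/2}$. Since $\EE M_{N,k}\le0$, Proposition
\ref{prop:mean} therefore gives
\[
\EE M_{N,k}=-E_*\sqrt{Nv_k}+o\big(1+\sqrt{Nv_k}\big)
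\]
uniformly in $1\le k\le N$. For $k\ge N^{3/(2p)}$, \eqref{eq:main} now follows
from Propositions \ref{prop:LB} and \ref{prop:UB}. For smaller $k$ we have
$Nv_k\ge cN^{1/4}$, so the bounded terms $F(\beta)$ and $\EE\Phi_\beta(G_k)$ are
absorbed by the error. In that range \eqref{eq:main} follows from Proposition
\ref{prop:UB} and Jensen's inequality $\min_VF_V(\beta)\ge M_{N,k}$. Finally
\eqref{eq:spectrum} holds because
$\theta_k^N=\sqrt{k/N}\min_VF_V(\infty)$.
\end{proof}

\section{Solution of the variational problem on the Grassmannian}\label{sec:mean}

It remains to prove Proposition \ref{prop:mean}. For an arbitrary $N\times k$
matrix $U$ put
\[
T(U)=v_k^{-1/2}E^k\big[(U\omega)^{\otimes p}\big],\qquad
Y(U)=\langle J,T(U)\rangle,
\]
and let $Y_*$ be the maximum of $Y$ over $\mathcal U_{N,k}$. The symmetry
$J\to-J$ gives $\EE M_{N,k}=-\sqrt{v_k/k}\;\EE Y_*$, so our task is to compare
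$\EE Y_*$ with $E_*\sqrt{kN}$.

Since $E^k[(a\cdot\omega)^p]=v_k|a|^p$, the covariance of $Y$ is
\[
\langle T(U),T(U')\rangle=\xi(U^TU'),\qquad\xi(Q)=E^k\big[|Q\omega|^p\big].
\]
The polynomial $\xi$ is convex, depends only on the singular values of $Q$, and
satisfies $\xi(xI)=x^p$. It is $p$-Lipschitz on the unit ball of the operator
norm. If $D$ is diagonal with entries in $[0,1]$, then $\nabla\xi(D)$ is diagonal
with entries in $[0,p/k]$. Also $\nabla\xi(xI)=\frac pkx^{p-1}I$. Jensen's
inequality gives
\begin{equation}\label{eq:sandwich}
\Big(\frac{\tr Q}k\Big)^p\le\Big(\frac{\tr Q^TQ}k\Big)^{p/2}\le\xi(Q)
\le\frac1k\sum_{a=1}^ks_a^p,
\end{equation}
where $s_1,\ldots,s_k$ are the singular values of $Q$.

Define $\beta_c>0$ by
\[
\beta_c^2=\min_{0<x<1}\frac{-x-\log(1-x)}{x^p},
\]
so that
\begin{equation}\label{eq:g}
g(x):=\beta_c^2x^p+x+\log(1-x)\le0\quad\text{on }[0,1).
\end{equation}
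At a minimizer $q$ we have $g(q)=g'(q)=0$ and $g''(q)\le0$. The equation $g'(q)=0$
says that $\beta_c^2q^p=q^2/(p(1-q))$, and then $g(q)=0$ identifies $q$ with the
root in \eqref{eq:Estar}. The formula for $E_*$ and the condition $g''(q)\le0$
become
\begin{equation}\label{eq:critical}
E_*=\beta_cq^{p/2}+\sqrt{p(1-q)},\qquad(p-1)(1-q)\le1.
\end{equation}

Set $b=\beta_c\sqrt{kN}$. Let $\mathbb Q$ be the law of the planted tensor
$J+bT(U_0)$, where $U_0$ is uniform on $\mathcal U_{N,k}$ and independent of $J$.
The first lemma shows that this planting is cheap.

\begin{lem}\label{lem:plant}
Uniformly in $k\le N^{3/4}$ we have $\KL(\mathbb Q\|\gamma_N)=o(kN)$.
\end{lem}

\begin{proof}
The density of $\mathbb Q$ is $\int e^{bY(U)-b^2/2}dU$. By rotation invariance,
for any fixed $U_0$,
\begin{equation}\label{eq:KL}
\KL(\mathbb Q\|\gamma_N)
=\EE\log\int\exp\Big(bY(U)+b^2\xi(U_0^TU)-\frac{b^2}2\Big)dU.
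\end{equation}
Take a $1/N$-net of the operator norm unit ball of $\R^{k\times k}$, with at most
$(3N)^{k^2}$ elements. For $Q$ in the net let $\mathcal S_Q$ be the set of $U$
such that $U_0^TU$ is within $1/N$ of $Q$, and discard the sets of measure zero.
Let $\Psi_Q$ be the logarithm of the integral in \eqref{eq:KL} restricted to
$\mathcal S_Q$. Each $\Psi_Q$ is $b$-Lipschitz in $J$, so
\[
\KL(\mathbb Q\|\gamma_N)\le\max_Q\EE\Psi_Q+k^2\log(3N)+bk\sqrt{2\log(3N)}.
\]
The last two terms are $o(kN)$. It thus suffices to show that
$\EE\Psi_Q\le o(kN)$ uniformly in $Q$. Multiplying $U_0$ and $U$ on the right by
orthogonal matrices does not change $T$, so we may assume that $Q=D$ is diagonal
with entries in $[0,1]$.

Let $\Lambda=\beta_c^2k\nabla\xi(D)$, a diagonal matrix with entries
$\Lambda_a\in[0,p\beta_c^2]$. By convexity, for every $k\times k$ matrix $R$,
\begin{equation}\label{eq:tangent}
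b^2\xi(R)\ge b^2\xi(D)+N\langle\Lambda,R-D\rangle.
\end{equation}
If $R=U_0^TU$ with $U\in\mathcal S_D$, then the two sides differ by $O(k)$.

Write $u_a$ and $u_{0,a}$ for the columns of $U$ and $U_0$. Let
$L(U)=\sum_a\sqrt{N\Lambda_a}\,z_a\cdot u_a$, where the $z_a$ are new independent
standard Gaussian vectors, and put
\[
\varphi(t)=\EE\log\int_{\mathcal S_D}e^{\sqrt t\,bY(U)+\sqrt{1-t}\,L(U)}dU.
\]
Gaussian integration by parts expresses $2\varphi'(t)$ as $b^2-N\tr\Lambda$ minus
an average of $b^2\xi(R)-N\langle\Lambda,R\rangle$ over overlaps $R=U^TU'$ of two
replicas. By \eqref{eq:tangent},
\[
2\varphi'(t)\le b^2-N\tr\Lambda-b^2\xi(D)+N\langle\Lambda,D\rangle.
\]
We integrate this over $t\in[0,1]$. Then we insert the factor
$\exp(N\langle\Lambda,U_0^TU-D\rangle)$, which is $e^{O(k)}$ on $\mathcal S_D$,
and drop the restriction to $\mathcal S_D$. With
$h_a=\sqrt{N\Lambda_a}\,z_a+N\Lambda_au_{0,a}$ the result is
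\begin{equation}\label{eq:linear}
\EE\Psi_D\le\frac N2\Big(\beta_c^2k\xi(D)-\langle\Lambda,D\rangle-\tr\Lambda\Big)
+\EE\log\int e^{\sum_ah_a\cdot u_a}dU+O(k).
\end{equation}

Given the preceding columns, $u_a$ is uniform on the unit sphere of a subspace of
dimension $n\ge N-k+1$. One coordinate of such a vector has density at most
$\sqrt N(1-x^2)^{(n-3)/2}$. Integrating out the columns from last to first gives
\[
\int e^{\sum_ah_a\cdot u_a}dU\le\prod_{a=1}^k2\sqrt N\,e^{N'\psi(|h_a|/N')},
\qquad\psi(t)=\max_{0\le x<1}\Big\{tx+\frac12\log(1-x^2)\Big\},
\]
where $N'=N-k-2$. The function $\psi$ is $1$-Lipschitz, and
$\psi(\sqrt{\lambda+\lambda^2})=\lambda-\frac12\log(1+\lambda)$ for
$\lambda\ge0$. Moreover $|h_a|/N'-\sqrt{\Lambda_a+\Lambda_a^2}\to0$ in $L^1$,
uniformly in all parameters. So \eqref{eq:linear} implies
\[
\EE\Psi_D\le\frac N2\Big(\beta_c^2k\xi(D)-\langle\Lambda,D\rangle
+\sum_a\big(\Lambda_a-\log(1+\Lambda_a)\big)\Big)+o(kN).
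\]
Let $X$ be the diagonal matrix with entries $x_a=\Lambda_a/(1+\Lambda_a)$. The
expression in large parentheses equals
\[
\beta_c^2k\xi(D)+\langle\Lambda,X-D\rangle+\sum_a\big(x_a+\log(1-x_a)\big).
\]
By \eqref{eq:tangent} and \eqref{eq:sandwich}, the first two terms add up to at
most $\beta_c^2k\xi(X)\le\beta_c^2\sum_ax_a^p$. The whole expression is therefore
at most $\sum_ag(x_a)$, which is nonpositive by \eqref{eq:g}.
\end{proof}

The planted subspace has energy only $\beta_c\sqrt{kN}$. The second lemma raises
this to $E_*\sqrt{kN}$ by repeatedly moving in the new directions of the gradient.

\begin{lem}\label{lem:iterate}
Uniformly in $k\le N^{3/4}$ we have
$\EE_{\mathbb Q}Y_*\ge(E_*-o(1))\sqrt{kN}$.
\end{lem}

\begin{proof}
We may fix $U_0$, and then
\begin{equation}\label{eq:plantedmax}
\EE_{\mathbb Q}Y_*=\EE\max_{U\in\mathcal U_{N,k}}
\big\{b\,\xi(U_0^TU)+Y(U)\big\}.
\end{equation}
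Let $q_{-1}=0$ and $q_{j+1}=q+(1-q)q_j^{p-1}$, so that $q_0=q$. The map
$x\mapsto q+(1-q)x^{p-1}$ is increasing and strictly convex on $[0,1]$. It fixes
$1$, where by \eqref{eq:critical} its slope is at most one. Hence $q_j$ increases
strictly to $1$. With $d_j=q_j^{p-1}-q_{j-1}^{p-1}$ we have
\[
c_j:=\sqrt{q_{j+1}-q_j}=\sqrt{(1-q)d_j}.
\]

Fix an integer $\ell$ and let $N$ be large. We construct
$U_1,\ldots,U_\ell\in\mathcal U_{N,k}$ such that $U_0,\ldots,U_\ell$ have
orthogonal ranges, and set
\[
m_0=\sqrt q\,U_0,\qquad m_{j+1}=m_j+c_jU_{j+1}.
\]
Then $m_j^Tm_j=q_jI$ and $U_0^Tm_j=\sqrt q\,I$. Given $U_0,\ldots,U_j$, let
$\mathcal Z_j$ be the space of $N\times k$ matrices whose columns are orthogonal
to their ranges. For $Z\in\mathcal Z_j$ write
\[
Y(m_j+Z)=Y(m_j)+\langle g_j,Z\rangle+R_j(Z),
\]
where $g_j\in\mathcal Z_j$ and $R_j$ collects the terms of degree at least two.
We choose $U_{j+1}=g_j(g_j^Tg_j)^{-1/2}$.

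Let $\mathcal H_j$ be generated by $Y(m_i)$ and $g_i$ for $i\le j$, and let
$\mathcal H_{-1}$ be trivial. We claim the following.
\begin{enumerate}
\item[(a)] Given $\mathcal H_{j-1}$, the matrix $g_j$ is a centered isotropic
Gaussian in $\mathcal Z_j$, with variance $pd_j/k$ per coordinate. In particular
it has rank $k$ almost surely.
\item[(b)] Given $\mathcal H_j$, the field $R_j$ is centered Gaussian with
covariance $\xi_j(Z^TZ')$, where
$\xi_j(Q)=\xi(q_jI+Q)-q_j^p-\frac pkq_j^{p-1}\tr Q$.
\end{enumerate}
If a centered Gaussian polynomial field has a covariance that depends only on
$Z^TZ'$, then its homogeneous parts are independent. Their covariances are the
homogeneous parts of the full covariance. Applying this to $Y(m_0+Z)$, whose
covariance is $\xi(qI+Z^TZ')$, gives (a) and (b) for $j=0$. For the inductive
step, note that $\langle g_j,Z\rangle=0$ for $Z\in\mathcal Z_{j+1}$, so that
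\begin{equation}\label{eq:recursion}
Y(m_{j+1}+Z)=Y(m_j)+c_j\langle g_j,U_{j+1}\rangle+R_j(c_jU_{j+1}+Z).
\end{equation}
Given $\mathcal H_j$, the last term has covariance $\xi_j(c_j^2I+Q)$ with
$Q=Z^TZ'$. The part of this polynomial that is linear in $Q$ is
$\frac pkd_{j+1}\tr Q$, and the part of degree at least two is $\xi_{j+1}(Q)$.
This proves (a) and (b) for $j+1$.

The quantity $\langle g_j,U_{j+1}\rangle$ is the sum of the singular values of
$g_j$. The smallest singular value of a standard Gaussian $n\times k$ matrix has
mean at least $\sqrt n-\sqrt k$ \cite{DS}. Using (a) with $n=N-(j+1)k$ we get
\[
\EE\langle g_j,U_{j+1}\rangle\ge(1-o(1))\sqrt{pd_jkN}.
\]
Now put $Z=0$ in \eqref{eq:recursion}. The last term is centered by (b), so
summing over $j$ gives
\[
\frac{\EE Y(m_\ell)}{\sqrt{kN}}\ge\sum_{j=0}^{\ell-1}c_j\sqrt{pd_j}-o(1)
=\sqrt{p(1-q)}\,q_{\ell-1}^{p-1}-o(1).
\]
Choosing $U=m_\ell/\sqrt{q_\ell}$ in \eqref{eq:plantedmax} and using homogeneity,
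we obtain
\[
\frac{\EE_{\mathbb Q}Y_*}{\sqrt{kN}}
\ge q_\ell^{-p/2}\Big(\beta_cq^{p/2}+\sqrt{p(1-q)}\,q_{\ell-1}^{p-1}\Big)-o(1).
\]
By \eqref{eq:critical} the main term tends to $E_*$ as $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Regard $U/\sqrt k$ as a unit vector in $\R^{kN}$. The process
$G_{kN}(U/\sqrt k)$ on $\mathcal U_{N,k}$ has covariance $(\tr(U^TU')/k)^p$. It has
the same variance as $Y$, and by \eqref{eq:sandwich} its covariance is at most
that of $Y$. Slepian's inequality gives, uniformly in $k\le N$,
\[
\EE Y_*\le\sqrt{kN}\,\EE\Phi_\infty(G_{kN})=(E_*+o(1))\sqrt{kN}.
\]
In the other direction, $Y_*$ is a $1$-Lipschitz function of $J$. For
$k\le N^{3/4}$, the inequality \eqref{eq:T2} and Lemmas \ref{lem:plant} and
\ref{lem:iterate} give
\[
\EE Y_*\ge\EE_{\mathbb Q}Y_*-\sqrt{2\KL(\mathbb Q\|\gamma_N)}
\ge(E_*-o(1))\sqrt{kN}.
\]
Both claims follow from $\EE M_{N,k}=-\sqrt{v_k/k}\;\EE Y_*$.
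\end{proof}

\end{document}
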